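\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Elo}{\underline{\mathcal{E}}}
\newcommand{\Ehi}{\overline{\mathcal{E}}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\sign}{\operatorname{sign}}

\title{A Short Proof of Resilience against Misbehaving Nodes\\
for an Asynchronous Self-Triggered Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinating a network is difficult when its nodes share no clock and some of
them are faulty or hostile. Senejohnny, Sundaram, De Persis and Tesi proved that
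a self-triggered protocol with threshold $\eps$ keeps the normal nodes within
their initial range and brings them within $3\eps$ of one another in finite time,
provided that at most $F$ nodes misbehave and any two normal nodes have at least
$3F+1$ common neighbors. They also proved that $2F+1$ common neighbors suffice if
errors affect only data acquisition or timing. This paper derives both theorems
from one estimate over a single sampling interval. Under the same assumptions, the
proof gives accuracy $5\eps/2$ and an explicit convergence time: the activation
time of the last node plus the initial spread of the normal nodes.
\end{abstract}

\section{Introduction}

In a network without a central coordinator, each node acts on what its neighbors
report, so a few false reports can mislead the entire system. Resilient consensus
is the basic model of this difficulty: the normal nodes must approach one another,
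without leaving their initial range, although they cannot tell which neighbors
misbehave. The classical remedy is to ignore the most extreme values received
\cite{Dolev}. The graphs on which this remedy works in discrete time were
characterized in \cite{LZKS,VTL}.

In \cite{SSDT}, Senejohnny, Sundaram, De Persis and Tesi combine this filter with
the self-triggered ternary controller of \cite{DF}, so that every node can follow
its own clock. They establish approximate consensus under a lower bound on the
number of common neighbors. Their proof first shows that the smallest and largest
normal states are monotone. It then shows, through a case analysis near the two
limits, that some nodes come to rest exactly at these limits in finite time, and
finally compares two such nodes. Their second theorem, on acquisition and timing
errors, needs a further argument that tracks the sets of discarded neighbors
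between updates. We know of no simpler proof of either theorem in the literature.
The later work \cite{MWI} handles delays and $(2F+1)$-robust graphs, but for a
different ternary protocol and with an error bound that grows with the network
size.

The purpose of this paper is to prove both theorems of \cite{SSDT}, for the same
protocol and under the same assumptions, without studying limits or tracking
discarded sets. We look at the normal nodes that are lowest and highest \emph{at
the current instant}. Neither of them can be moving outwards. Moreover, after a
start-up period, both can be at rest only if they are less than $5\eps/2$ apart.
Since controls lie in $\{-1,0,1\}$, the spread then shrinks at least at unit rate
until it is below $5\eps/2$. Both facts come from the single inequality
\eqref{eq:key} below. The argument covers generic misbehavior
(Theorem~\ref{thm:1}) and acquisition or timing misbehavior (Theorem~\ref{thm:2})
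alike. It also bounds the convergence time, which is left unspecified in
\cite{SSDT}.

As for the technique, the spread is a standard Lyapunov function for consensus,
also in the presence of adversaries \cite{LK}. For sign controllers with
\emph{continuous} communication, finite-time convergence is obtained from a
uniform rate of decrease in \cite{Cortes} and, with adversaries, in \cite{UP},
which is the closest in method to our proof. From \cite{SSDT} we borrow the
comparison of speeds behind Lemma~\ref{lem}(a), and the idea of finding a common
neighbor that is close to both extreme nodes. What we add is that this idea
applies to nodes that are only momentarily extreme and at rest, so that the
Lyapunov argument survives asynchronous sampling. No result of these papers is
used in the proofs.

\section{System definition and main result}

We recall the model of \cite{SSDT}. A finite set $\I$ of at least two nodes is
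linked by a fixed, connected, undirected graph. Node $i$ has neighbor set $\Q_i$
and degree $d_i:=|\Q_i|\geq 1$. Its real state $x_i$, control $u_i$ and output
$z_i$ obey
\begin{equation}\label{eq:sys}
\dot x_i(t)=u_i(t),\qquad z_i(t)=f_i(x_i(t)),\qquad t\geq 0,
\end{equation}
with arbitrary $x_i(0)$. Node $i$ updates at times $t^i_0<t^i_1<\cdots$ and is
\emph{active} from $t^i_0\geq 0$ onwards. We write $t_{init}:=\max_{i\in\I}t^i_0$.
The protocol has two parameters, a threshold $\eps>0$ and an integer $F\geq 0$.

\subsection{Coordination protocol}

The nodes are divided into a nonempty set $\N$ of normal nodes and a set $\M$ of
misbehaving nodes. A normal node follows the four rules below, and an \emph{error}
in an operation is a violation of the corresponding rule.

\emph{(i) Data acquisition.} Node $i$ reads the output of a neighbor $j$ as
$h_i(z_j(t))$. The rule is that $h_i$ is the identity.

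\emph{(ii) Data transmission.} The rule is that $f_i$ is the identity, so that
$z_i=x_i$.

\emph{(iii) Control logic.} Node $i$ lists its neighbors from the lowest reading
to the highest, with ties broken in a fixed way. Among the first $F$, those with
reading below $x_i(t)$ form the set $\Elo_i(t)$. Among the last $F$, those with
reading above $x_i(t)$ form the set $\Ehi_i(t)$. The active neighbors in neither
set are retained, and form the set $\D_i(t)$. (It will not matter whether inactive
neighbors appear in the list.) Let
\begin{equation}\label{eq:ave}
\ave_i(t):=\sum_{j\in\D_i(t)}\bigl(h_i(z_j(t))-x_i(t)\bigr),
\end{equation}
an empty sum being zero. The rule is that $u_i(t)=0$ for $t<t^i_0$ and that, for
$t\in[t^i_k,t^i_{k+1})$,
\begin{equation}\label{eq:u}
u_i(t)=
\begin{cases}
\sign(\ave_i(t^i_k)) & \text{if } |\ave_i(t^i_k)|\geq\eps,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}

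\emph{(iv) Timing.} The rule is that, for a constant
$\underline\Delta_i\in(0,\eps/(4d_i)]$ and all $k$,
\begin{equation}\label{eq:clock}
\underline\Delta_i\;\leq\; t^i_{k+1}-t^i_k\;\leq\;
\frac{1}{4d_i}\max\{\eps,\,|\ave_i(t^i_k)|\}.
\end{equation}

\subsection{Assumptions and main results}

The hypotheses are those of \cite{SSDT}.

\begin{assumption}\label{a:F}
The set $\M$ is fixed and has at most $F$ elements.
\end{assumption}

\begin{assumption}\label{a:wp}
Each $i\in\M$ has a locally integrable control, real-valued maps $f_i$ and $h_i$,
retained sets contained in $\Q_i$, and inter-update times bounded away from zero.
\end{assumption}

\begin{assumption}\label{a:3F}
$|\Q_i\cap\Q_j|\geq 3F+1$ for all distinct $i,j\in\N$.
\end{assumption}

\begin{assumption}\label{a:2F}
$|\Q_i\cap\Q_j|\geq 2F+1$ for all distinct $i,j\in\N$.
\end{assumption}

Assumption~\ref{a:wp} serves only to make the trajectories well defined. Set
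\[
x_m(t):=\min_{i\in\N}x_i(t),\qquad x_M(t):=\max_{i\in\N}x_i(t),\qquad
V(t):=x_M(t)-x_m(t).
\]

\begin{theorem}\label{thm:1}
Let the system \eqref{eq:sys}--\eqref{eq:clock} satisfy Assumptions~\ref{a:F},
\ref{a:wp} and~\ref{a:3F}, with misbehaving nodes allowed errors in all of
(i)--(iv). Then $x_i(t)\in[x_m(0),x_M(0)]$ for all $i\in\N$ and $t\geq0$, and
\[
|x_i(t)-x_j(t)|<\tfrac52\,\eps
\qquad\text{for all } i,j\in\N \text{ and } t\geq T:=t_{init}+V(0).
\]
\end{theorem}

\begin{theorem}\label{thm:2}
Let the system \eqref{eq:sys}--\eqref{eq:clock} satisfy Assumptions~\ref{a:F},
\ref{a:wp} and~\ref{a:2F}, with misbehaving nodes allowed errors only in (i) and
(iv). Then the conclusions of Theorem~\ref{thm:1} hold.
\end{theorem}

Theorems 1 and 2 of \cite{SSDT} are these statements with $3\eps$ in place of
$5\eps/2$ and with some finite time in place of $t_{init}+V(0)$.

\section{Monotonicity properties}

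This section requires no bound on common neighbors and no restriction on the type
of errors. Call a node $j$ \emph{slow} if $|z_j(t)-z_j(t')|\leq|t-t'|$ for all
$t,t'\geq0$. Normal nodes are slow by (ii) and \eqref{eq:u}, and hence $x_m$ and
$x_M$ are $1$-Lipschitz. Under Assumption~\ref{a:F}, we also have
\begin{equation}\label{eq:filter}
x_m(t)\leq z_j(t)\leq x_M(t)\qquad\text{for all } i\in\N,\ j\in\D_i(t).
\end{equation}
Indeed, the neighbors of $i$ with output below $x_m(t)$ are misbehaving, so there
are at most $F$ of them. They come first in the list of node $i$ and lie below
$x_i(t)$, so none is retained. The upper bound is symmetric.

Let $t_*:=t_{init}+\eps/4$.

\begin{lemma}\label{lem}
Let Assumptions~\ref{a:F} and~\ref{a:wp} hold. Fix $t\geq0$, and let $r,s\in\N$
satisfy $x_r(t)=x_m(t)$ and $x_s(t)=x_M(t)$.
\begin{itemize}
\item[(a)] $u_r(t)\geq0$ and $u_s(t)\leq0$.
\item[(b)] Let $t\geq t_*$. If $u_r(t)=0$, then at most $F$ slow neighbors $j$ of
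$r$ have $z_j(t)\geq x_m(t)+5\eps/4$. If $u_s(t)=0$, then at most $F$ slow
neighbors $j$ of $s$ have $z_j(t)\leq x_M(t)-5\eps/4$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $r$. If $t<t^r_0$, then $u_r(t)=0$ and $t<t_*$,
so there is nothing to prove. Otherwise let $\tau\leq t$ be the latest update time
of $r$, and put $\theta:=t-\tau$, $u:=u_r(t)$ and $a:=\ave_r(\tau)$. By
\eqref{eq:clock},
\begin{equation}\label{eq:age}
d_r\theta\leq\tfrac14\max\{\eps,|a|\}.
\end{equation}
We have $x_m(\tau)\geq x_m(t)-\theta$ and $x_r(\tau)=x_m(t)-u\theta$. Hence, by
\eqref{eq:filter}, each of the at most $d_r$ terms of the sum $a$ satisfies
\begin{equation}\label{eq:key}
z_j(\tau)-x_r(\tau)\;\geq\;-(1-u)\,\theta,\qquad j\in\D_r(\tau).
\end{equation}

(a) If $u=-1$, then $a\leq-\eps$. Summing \eqref{eq:key} and using \eqref{eq:age}
gives $|a|\leq2d_r\theta\leq|a|/2$, which is impossible.

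(b) If $u=0$, then $|a|<\eps$, and so $d_r\theta\leq\eps/4$. In particular
$\tau\geq t_{init}$, so all nodes are active at $\tau$. The terms of $a$ add up to
less than $\eps$, and each is at least $-\theta$ by \eqref{eq:key}. Therefore
\[
z_j(\tau)-x_r(\tau)<\eps+(d_r-1)\theta
\]
for every $j\in\D_r(\tau)$. This also holds for $j\in\Elo_r(\tau)$, where the left
side is negative. It thus holds for every neighbor $j$ outside $\Ehi_r(\tau)$, a
set of at most $F$ nodes. If such a $j$ is slow, then, since $x_r(\tau)=x_m(t)$,
\[
z_j(t)-x_m(t)\leq z_j(\tau)+\theta-x_r(\tau)<\eps+d_r\theta\leq\tfrac54\,\eps.
\qedhere
\]
\end{proof}

By \eqref{eq:clock}, normal nodes update finitely often in any bounded interval.
On such an interval their states, and hence $x_m$ and $x_M$, are continuous and
piecewise affine with finitely many pieces. Call $t>0$ \emph{regular} if no normal
node updates at $t$ and both $x_m$ and $x_M$ are differentiable at $t$. Each
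bounded interval contains only finitely many times that are not regular.

Let $t$ be regular and let $r,s$ be as in Lemma~\ref{lem}. The nonnegative
functions $x_r-x_m$ and $x_M-x_s$ vanish at $t$, and therefore so do their
derivatives. By Lemma~\ref{lem}(a),
\begin{equation}\label{eq:slopes}
\dot x_m(t)=u_r(t)\in\{0,1\},\qquad \dot x_M(t)=u_s(t)\in\{-1,0\}.
\end{equation}
Thus $x_m$ is non-decreasing, while $x_M$ and $V$ are non-increasing.

\section{Generic misbehavior}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
The first claim follows from the monotonicity of $x_m$ and $x_M$. For the second,
since normal nodes are slow, Assumptions~\ref{a:F} and~\ref{a:3F} imply that
\begin{equation}\label{eq:common}
\text{any two distinct normal nodes have at least $2F+1$ slow common neighbors.}
\end{equation}
Let $t\geq t_*$ be a regular time with $V(t)\geq5\eps/2$, and take $r,s$ as in
Lemma~\ref{lem}. They are distinct because $V(t)>0$. Suppose that
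$u_r(t)=u_s(t)=0$. Lemma~\ref{lem}(b) has at most $2F$ exceptions in total, so by
\eqref{eq:common} some node $j$ satisfies
\[
x_M(t)-\tfrac54\,\eps<z_j(t)<x_m(t)+\tfrac54\,\eps .
\]
This contradicts $V(t)\geq5\eps/2$. Hence one of the two controls is nonzero, and
\eqref{eq:slopes} gives $\dot V(t)\leq-1$.

Now suppose that $V(T)\geq5\eps/2$. Then $V\geq5\eps/2$ throughout $[0,T]$. In
particular $T-t_*=V(0)-\eps/4>0$, and integrating $\dot V\leq-1$ over $[t_*,T]$
gives
\[
V(T)\leq V(t_*)-(T-t_*)\leq V(0)-(T-t_*)=\eps/4,
\]
a contradiction. Therefore $V(t)\leq V(T)<5\eps/2$ for all $t\geq T$.
\end{proof}

\section{Data acquisition or timing misbehavior}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Every node now obeys (ii) and (iii). Whatever it reads and whenever it updates,
its output equals its state and its control lies in $\{-1,0,1\}$. Hence every node
is slow, and Assumption~\ref{a:2F} gives \eqref{eq:common}. The proof of
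Theorem~\ref{thm:1} used Assumption~\ref{a:3F} only to obtain \eqref{eq:common},
so the rest of that proof applies unchanged.
\end{proof}

\section{Two examples}

The first example shows that, for $F\geq1$, the time $T$ is optimal up to an
additive term $5\eps/2$. Take the complete graph on $3F+3$ nodes, all of them
normal, so that Assumptions~\ref{a:F}--\ref{a:2F} hold. Node $1$ starts at
$V(0)>5\eps/2$ and becomes active at $t_{init}$. The other nodes start at $0$ and
are active from time $0$. By Theorem~\ref{thm:1}, $x_1\geq0$ at all times. As long
as the other nodes are at $0$, each of them discards node $1$ whenever $x_1>0$,
and so computes the sum zero. By induction over the updates, they never move. Thus
$V(t)=x_1(t)\geq T-t$ for $t\geq t_{init}$, and $V(t)\geq5\eps/2$ still holds at
$t=T-5\eps/2$.

The second example concerns accuracy. Let $F=0$ and $t_{init}=0$, and take the two
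triangles $\{1,2,3\}$ and $\{3,4,5\}$. Any two nodes have a common neighbor. For
$0<c<\eps$, the initial state $(0,0,c,2c,2c)$ gives the sums $(c,c,0,-c,-c)$ in
\eqref{eq:ave}, so no node ever moves and $V\equiv2c$. Hence no constant below $2$
can replace $5/2$ in a statement valid for all $F\geq0$.

\section{Conclusions}

Under the hypotheses of either theorem of \cite{SSDT}, from time $t_{init}+\eps/4$
the spread of the normal nodes decreases at least at unit rate until it is below
$5\eps/2$. Proving this requires looking back only to the latest update of the two
extreme nodes. The resulting time bound does not depend on the size of the
network, on the minimum inter-update times or on the actions of the misbehaving
nodes. The thresholds $3F+1$ and $2F+1$ turn out to be two ways of ensuring the
same condition \eqref{eq:common}. We have not determined the best accuracy
constant valid for all $F\geq0$, which lies between $2$ and $5/2$.

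\end{document}
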